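# A Three-Halves Law for Optimization Runs in Embedded Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace embeddings are used in Bayesian optimization on the grounds that an optimizer behaves under the embedded Gaussian process as it does under the original one. We determine, up to logarithmic factors, the target dimension $d$ at which this holds in total variation for every algorithm with $n$ evaluations, when the effective dimension is unrestricted. The answer is $n^{3/2}$ for every scale mixture of squared exponential kernels at a fixed positive noise level, and for Matérn kernels without noise. In input dimension at least $n^3$, every random linear map with $d=o(n^{3/2})$ fails, whereas a Gaussian matrix with $d=\omega(n^{3/2}\log^2 n)$ succeeds. The threshold for hashing is $n^2$ up to logarithms, so hashing is polynomially suboptimal. The exponent $3/2$ is caused by adaptivity: for noisy evaluations at points fixed in advance, the optimal exponent is $1$.

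## 1. Introduction

Bayesian optimization (BO) selects the evaluations of an expensive function with the help of a Gaussian process (GP). One way to handle many parameters is to move the GP to a space of lower dimension. Munteanu et al. (2019) gave a framework for this approach. They replace the kernel $K(x,x')$ by $K(Sx,Sx')$, where $S\in\mathbb R^{d\times D}$ is a subspace embedding for an active subspace of dimension $d_e$, and bound the change in the posterior mean and variance. From this they argue that an optimizer behaves essentially alike in both models, whatever its acquisition criterion.

An optimizer chooses its points from earlier observations, so it may accumulate small errors or steer towards them. We therefore compare the distributions of entire runs, and ask how far the framework can be taken. Our contributions are:

1. A lower bound for all random linear embeddings. If $d=o(n^{3/2})$, a simple algorithm with $n$ evaluations tells the two models apart. Its main ingredient is one step along an estimated gradient.

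2. A guarantee for Gaussian embeddings that matches this bound up to a factor $\log^2 n$. It covers every adaptive algorithm and does not depend on $d_e$ or $D$.

3. The threshold $n^2$, up to logarithms, for the hashing embedding used in the HeSBO method of Munteanu et al. (2019).

4. The threshold $n$, up to logarithms, in two easier cases: noisy designs fixed in advance, and constant $d_e$.

The kernels are scale mixtures of squared exponentials. The lower bounds assume $D\ge n^3$. The upper bounds assume positive noise or a Matérn kernel.

Items 1 and 2 also give the cost of detecting low effective dimensionality. Up to logarithms, $d^{2/3}$ evaluations are necessary and sufficient to distinguish an isotropic GP from one that depends on only $d$ Gaussian projections of its input.

**Related Work.** Wang et al. (2016) introduced Gaussian embeddings to BO. Letham et al. (2020) and Papenmeier et al. (2022) study whether an embedding contains an optimizer. They show that hashing is limited by collisions of active coordinates, and our lower bound for hashing uses the same birthday effect. Lower bounds for subspace embeddings (Nelson & Nguyen, 2014; Li & Liu, 2022) concern the distortion of distances and do not involve the number of evaluations.

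The embedded model is a two-layer GP with a linear first layer of width $d$. Pleiss & Cunningham (2021) prove that deep GPs become Gaussian as the width grows. Favaro et al. (2023) give rates for wide networks, including the optimal total variation rate at a single input. These results do not quantify the cost of adaptivity. Benning & Döring (2026) show that gradient span algorithms on isotropic GPs have deterministic limits when the dimension grows and the number of steps is fixed. De et al. (2019) test for low-dimensional structure in a worst-case model with Boolean functions. We know of no earlier determination of the thresholds above.

Our upper bounds use the hypercontractive argument behind level-$k$ inequalities (O'Donnell, 2014) and an inequality of Vybíral (2020). Lemma 7 extends a variance expansion of Houdré & Pérez-Abreu (1995) to polynomials with adaptively chosen coefficients.

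**Outline.** Sect. 2 defines the model and proves the two main theorems. Sect. 3 treats hashing, small $d_e$ and fixed designs. Sect. 4 discusses what remains open.

## 2. Optimization Runs under Probabilistic Subspace Embeddings

Sect. 2.1 states the main results and Sect. 2.2 explains the exponent. The proofs are in Sects. 2.3 to 2.5.

### 2.1. The Model and the Test Algorithm

We consider kernels
$$K(x,x')=\kappa(\|x-x'\|^2),\qquad \kappa(r)=\mathbb E\,e^{-tr/2},$$
where $t$ is a positive random variable. Constant $t$ gives the squared exponential kernel. A density proportional to $t^{-\nu-1}e^{-b/t}$ gives the Matérn kernel of smoothness $\nu>0$, which is the exponential kernel when $\nu=1/2$.

An *algorithm* chooses $x_1,\dots,x_n\in\mathbb R^D$ using a random seed and its past observations. The observation $y_j$ is $f(x_j)$ plus independent $N(0,\sigma^2)$ noise. The *run* consists of the seed, the points and the observations.

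**Definition 1.** *For $M\succeq0$, let $P_M$ be the law of the run when $f$ is a centered GP with kernel $\kappa((x-x')^\top M(x-x'))$. The original model is $P=P_I$. For a random $S\in\mathbb R^{d\times D}$, independent of the seed and not shown to the algorithm, the embedded model is $Q=\mathbb E_S P_{S^\top S}$.*

If the total variation distance $\mathrm{TV}(P,Q)$ is small, every feature of the run, such as the best observed value, has nearly the same law in both models.

Algorithm 1 is the example behind the lower bound. We write $\hat f(x)$ for a noisy evaluation. If $\sigma=0$, the algorithm adds unit noise of its own and proceeds with $\sigma=1$.

> **Algorithm 1** The line test and the gradient test
>
> **Input:** Budget $n$ and target dimension $d$.
>
> 1. Set $m=\lceil (nd^{2/3})^{1/2}\rceil$, $N=\lfloor n/2\rfloor$ and $h=(m^{3/2}/d)^{1/2}$.
> 2. Draw $v_0,\dots,v_{2m}$ independently from $N(0,I/D)$. Stop if any entry exceeds $1/n$ in absolute value.
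> 3. *Line test.* Evaluate once at each of $0,v_0,\dots,Nv_0$. Let $V$ be the mean square of the $N$ successive differences. Reject if $|V-2(1-\kappa(1)+\sigma^2)|>(mn)^{-1/4}$.
> 4. Compute $\epsilon_j=\operatorname{sign}(\hat f(v_j)-\hat f(-v_j))$ for $1\le j\le 2m$.
> 5. Set $u_1=m^{-1/2}\sum_{j=1}^m\epsilon_jv_j$, $u_2=m^{-1/2}\sum_{j=m+1}^{2m}\epsilon_jv_j$ and $u_3=(u_1+u_2)/\sqrt2$.
> 6. *Gradient test.* Let $J=(\hat f(u_1)+\hat f(u_2))/\sqrt2-\hat f(u_3)$. Reject if $J>h$, and accept otherwise.

**Theorem 2.** *Fix $\kappa$ and $\sigma\ge0$. Let $n\to\infty$ with $D\ge n^3$ and $d=o(n^{3/2})$. For large $n$, Algorithm 1 makes at most $n$ evaluations, all in $[-1,1]^D$. It accepts with probability $1-o(1)$ under $P$ and rejects with probability $1-o(1)$ under $Q$, uniformly over the law of $S$. Hence $\mathrm{TV}(P,Q)\to1$.*

A length scale or Mahalanobis metric chosen before the run can be absorbed into $S$, so neither avoids the bound. Small distortion does not avoid it either. The algorithm stays in a subspace of dimension $o(n)$, and for $d\ge n$ a Gaussian matrix is, with high probability, an $o(1)$-subspace embedding for that subspace.

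For the upper bounds we assume one of two conditions, each of which defines a factor $L\ge1$:

- **(N)** $\sigma>0$, and $L=\log(e+n/\sigma^2)$.
- **(M)** $\sigma=0$, the kernel is Matérn, and $L=(1+\nu)\log(4n)$.

**Theorem 3.** *Assume (N) or (M), and let $S$ have independent $N(0,1/d)$ entries. For all $n,d,D$ and every algorithm,*
$$\mathrm{TV}(P,Q)\le C\,\frac{n^{3/2}L^2}{d}.$$

Constants $C$ are absolute in the upper bounds. In the lower bounds they may depend on $\kappa$ and $\sigma$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the Gaussian $L^p$ norm of a function.

### 2.2. Motivation for the Exponent

This subsection is informal and is not used in the proofs. In the embedded model $f(x)=g(Sx)$, and the linear part of $g$ is a vector $w\in\mathbb R^d$. Estimating $m$ slopes yields a unit direction $u$ at which $f$ is of order $\sqrt m$. To reach that value, $Su$ must have a component of order $\sqrt{m/d}$ along $w$. This raises $\|Su\|^2$ from $1$ to $1+\Theta(m/d)$.

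Thus the search for a good direction also selects a direction that $S$ stretches. A relative error of $m/d$ in a value of order $\sqrt m$ becomes visible once $m^{3/2}\gg d$.

### 2.3. The Lower Bound for Arbitrary Embeddings

The choice of $m$ gives $m=o(n)$ and $h\to\infty$. The algorithm uses $N+4m+4\le n$ evaluations for large $n$. Step 2 keeps all points in the box. It stops with probability at most $2nDe^{-D/(2n^2)}=o(1)$, so we ignore this event.

Condition on $S$, and regard $P$ as the case $S=I_D$. Then $f(x)=g(Sx)$, where $g$ is a GP with kernel $K$. The vectors $s_j=Sv_j$ are independent $N(0,\Lambda)$ with $\Lambda=SS^\top/D$. Call $\Lambda$ *regular* if
$$|\operatorname{tr}\Lambda-1|+\|\Lambda\|_F\le m^{-1/2}.$$
Under $P$ we have $\Lambda=I/D$, which is regular.

Theorem 2 follows from the next two lemmas. We prove them along arbitrary sequences of matrices, which gives uniformity in $S$. The symbols $O_p$ and $o_p$ denote orders in probability.

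**Lemma 4.** *Let $m=o(n)$ and $D\ge n^3$. The line test rejects with probability $o(1)$ under $P$, and with probability $1-o(1)$ if $\Lambda$ is not regular.*

*Proof.* For every $a\ge0$, the absolute second differences of $(e^{-aj^2})_{j\in\mathbb Z}$ sum to at most $C$. For $a\ge1$ this holds because the sequence itself has bounded sum. For $a\le1$ the sum is at most $\int|(e^{-ax^2})''|\,dx\le C\sqrt a$.

Average this bound over $t$. Given $s_0$, the observed differences then form a stationary Gaussian sequence whose covariances have absolute sum at most $C$. Therefore
$$V=2(1-\kappa(\|s_0\|^2)+\sigma^2)+O_p(n^{-1/2}).$$
The threshold $\theta=(mn)^{-1/4}$ satisfies $n^{-1/2}=o(\theta)$ and $\theta=o(m^{-1/2})$. Under $P$ we have $\|s_0\|^2=1+O_p(D^{-1/2})$, which proves the first claim.

If $\Lambda$ is not regular, the quadratic polynomial $q=\|s_0\|^2-1$ satisfies
$$\mathbb Eq^2=(\operatorname{tr}\Lambda-1)^2+2\|\Lambda\|_F^2\ge 1/(2m).$$
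Carbery & Wright (2001) show that $\Pr(|q|\le\varepsilon\|q\|_2)\le C\sqrt\varepsilon$ for every nonzero quadratic polynomial of a Gaussian vector. Hence $|q|/\theta\to\infty$ in probability. The second claim follows because $|\kappa(r)-\kappa(1)|\ge C^{-1}\min\{1,|r-1|\}$. □

**Lemma 5.** *Under $P$ we have $J=O_p(1)$. If $S$ has $d$ rows and $\Lambda$ is regular, then $\Pr(J>h)\to1$.*

*Proof.* We treat both cases together until the last step.

*Step 1: the linear part of $g$.* For $r>0$ let $\phi_r=\sqrt t\,e^{-tr/2}$, viewed as an element of the $L^2$ space of $t$. Put $\beta(r)=\langle\phi_r,\phi_1\rangle/\|\phi_1\|$. This function extends smoothly to $[0,\infty)$, with $\beta>0$ and $\beta'<0$. Expand
$$K(a,b)=\sum_{p\ge0}\frac{\langle a,b\rangle^p}{p!}\,\mathbb E\big[t^pe^{-t(\|a\|^2+\|b\|^2)/2}\big].$$
Every term is a positive semidefinite kernel, and the term $p=1$ is $\langle a,b\rangle\langle\phi_{\|a\|^2},\phi_{\|b\|^2}\rangle$. Define
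$$R(a,b)=K(a,b)-\beta(\|a\|^2)\beta(\|b\|^2)\langle a,b\rangle .$$
The subtraction replaces each $\phi_r$ by its component orthogonal to $\phi_1$, so $R$ is positive semidefinite. We may thus write
$$g(a)=\beta(\|a\|^2)\langle w,a\rangle+g_0(a),$$
where $w$ is a standard Gaussian vector and $g_0$ is an independent GP with kernel $R$.

The odd part of $g_0$ has kernel $R_o(a,b)=(R(a,b)-R(a,-b))/2$. This is also the covariance of $g_0(a)$ with the odd part at $b$. The map $r\mapsto\phi_r$ is Lipschitz on $[1/2,\infty)$, and $|\sinh x-x|\le|x|^3e^{|x|}$. So whenever $\|a\|^2,\|b\|^2\ge1/2$ and $|\langle a,b\rangle|\le1/4$,
$$|R_o(a,b)|\le C|\langle a,b\rangle|^3+C|\langle a,b\rangle|\cdot\big|\|a\|^2-1\big|\cdot\big|\|b\|^2-1\big|. \tag{1}$$

*Step 2: the signs are nearly independent.* We have
$$(\hat f(v_j)-\hat f(-v_j))/2=\beta(\|s_j\|^2)\langle w,s_j\rangle+\zeta_j .$$
Given $s=(s_1,\dots,s_{2m})$ and $w$, the vector $\zeta$ is centered Gaussian with covariance $\Omega=(R_o(s_i,s_j))_{ij}+\sigma^2I/2$.

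Each $\langle s_i,s_j\rangle-\delta_{ij}$ is a quadratic Gaussian polynomial with $L^2$ norm $O(m^{-1/2})$. Such polynomials have exponential tails, so with probability $1-o(1)$,
$$\max_{i,j}|\langle s_i,s_j\rangle-\delta_{ij}|\le m^{-1/2}\log^2m. \tag{2}$$
By (1), the off-diagonal part of $\Omega$ then has Frobenius norm $O(m^{-1/2}\log^6m)$. Also $\Omega\succeq\sigma^2I/2$. By Pinsker's inequality, deleting the off-diagonal part changes the law of $(w,s,\zeta)$ by $o(1)$ in total variation.

Steps 3 and 4 use this modified law. Their conclusions concern only $(w,s,\zeta)$, so they also hold under the true law.

*Step 3: the drift.* Given $w$, the vectors $\epsilon_js_j$ are now i.i.d. with second moment matrix $\Lambda$. Their mean is
$$\mu=\mathbb E\big[s_1\,\psi(\langle w,s_1\rangle,\|s_1\|^2)\mid w\big],\qquad \psi(x,r)=2\Phi\big(x\beta(r)/\tau(r)\big)-1 .$$
Here $\Phi$ is the normal distribution function and $\tau(r)^2=(1-\kappa(4r)+\sigma^2)/2-r\beta(r)^2\ge\sigma^2/2$.

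For $a,b>0$ we have $|\Phi(ax)-\Phi(bx)|\le|\log(a/b)|$. Together with $|\psi|\le1$, this gives $|\psi(x,r)-\psi(x,1)|\le C|r-1|$. Apply Gaussian integration by parts to the term with $\psi(x,1)$ and Cauchy–Schwarz to the rest. The result is
$$\|\mu\|\le C\|\Lambda w\|+Cm^{-1/2}=O_p(m^{-1/2}).$$
Since $w^\top\Lambda w=1+o_p(1)$, we also get $\langle w,\mu\rangle=c_0+o_p(1)$, where $c_0=\mathbb E_{x\sim N(0,1)}[x\psi(x,1)]>0$.

Put $X=m^{3/2}\|\mu\|^2$, so that $X=O_p(\sqrt m)$. We have $\mu\mu^\top\preceq\Lambda$ and $\|\mu\|\ge\langle w,\mu\rangle/\|w\|$. Consequently,
$$X\le m^{3/2}/D\le1\ \text{ under }P,\qquad h^2/X=O_p(1)\ \text{ if $S$ has $d$ rows}. \tag{3}$$

*Step 4: the three new points.* Let $a_i=Su_i$, and set $k_1=k_2=1$ and $k_3=2$. Then $a_i=\sqrt{k_im}\,\mu+Z_i$. Given $w$, the vector $Z_i$ is a normalized sum of the centered i.i.d. vectors $\epsilon_js_j-\mu$, whose covariance is at most $\Lambda$.

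In $\|Z_i\|^2$, the diagonal terms contribute $1+O_p(m^{-1/2})$. The off-diagonal terms have mean zero and variance at most $2\|\Lambda\|_F^2\le2/m$. Moreover, $\sqrt m\langle\mu,Z_i\rangle$ has variance at most $m\mu^\top\Lambda\mu\le X/m$, and $\langle w,Z_i\rangle$ has variance at most $w^\top\Lambda w$. Thus
$$\|a_i\|^2=1+\frac{k_iX+O_p(1+\sqrt X)}{\sqrt m},\qquad \langle w,a_i\rangle=(c_0+o_p(1))\sqrt{k_im}. \tag{4}$$

Next let $a_i^{(j)}$ be $a_i$ with its $j$th summand removed, if it has one. Given $w$ and $a_i^{(j)}$, the product $\langle a_i^{(j)},s_j\rangle$ is centered Gaussian with standard deviation
$$\|\Lambda^{1/2}a_i^{(j)}\|\le\|\Lambda^{1/2}a_i\|+\|s_j\|/\sqrt m.$$
Also $\mathbb E[a_i^\top\Lambda a_i\mid w]\le(2X+1)/m$. The removed summand contributes at most $\|s_j\|^2/\sqrt m$ to $|\langle a_i,s_j\rangle|$. A union bound and (2) give
$$\max_j|\langle a_i,s_j\rangle|=O_p\Big(\sqrt{(1+X)\log(m)/m}\Big)=o_p(1). \tag{5}$$

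*Step 5: the test statistic.* Return to the true law. Given $(w,s,\zeta)$, the point $a_i$ is fixed. The value $g_0(a_i)$ is then Gaussian with variance at most one and mean $\rho^\top\Omega^{-1}\zeta$, where $\rho_j=R_o(a_i,s_j)$. By (1), (2), (4) and (5),
$$\max_j|\rho_j|=O_p\big((1+X)^{3/2}m^{-3/2}\log^3m\big).$$
Furthermore $\mathbb E\|\Omega^{-1}\zeta\|^2=\mathbb E\operatorname{tr}\Omega^{-1}\le4m/\sigma^2$. So the conditional mean is $O_p((1+X)^{3/2}m^{-1/2}\log^3m)$. This is $o_p(1+X)$, because $X=O_p(\sqrt m)$.

Using $a_3=(a_1+a_2)/\sqrt2$, we obtain
$$J=\frac1{\sqrt2}\sum_{i=1}^2\langle w,a_i\rangle\big(\beta(\|a_i\|^2)-\beta(\|a_3\|^2)\big)+o_p(1+X)+O_p(1).$$
The arguments of $\beta$ are $O_p(1)$, and $\beta'$ is negative and continuous. The mean value theorem and (4) yield
$$J=BX+O_p(1+\sqrt X)+o_p(1+X),$$
where $B$ is positive with probability $1-o(1)$ and both $B$ and $1/B$ are $O_p(1)$. The two claims now follow from (3) and $h\to\infty$. □

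### 2.4. The Matching Guarantee for Gaussian Embeddings

By conditioning on the seed, we may assume that the algorithm is deterministic. Under (M) we may also assume that it never repeats a point.

Let $\Sigma_M$ be the covariance matrix of the observations for a fixed design. For $M\succ0$, the density $p_M(y)$ of the adaptive observations is the $N(0,\Sigma_M)$ density at $y$, with $\Sigma_M$ computed at the design $x(y)$ that $y$ induces. This follows by multiplying the one-step conditional densities.

Let $\Sigma_I=\Gamma\Gamma^\top$ be the Cholesky factorization. For symmetric $H$ put
$$z=\Gamma^{-1}y,\qquad \Delta=\Delta(H)=\Gamma^{-1}(\Sigma_{I+H}-\Sigma_I)\Gamma^{-\top}.$$
Under $P$, the innovations $z_1,\dots,z_n$ are independent standard Gaussians, and
$$\log\frac{p_{I+H}}{p_I}=\tfrac12z^\top\big(I-(I+\Delta)^{-1}\big)z-\tfrac12\log\det(I+\Delta). \tag{6}$$
We first control $\Delta$ uniformly over designs.

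**Lemma 6.** *Assume (N) or (M), and let $D\le n$. For every design and all unit vectors $u,v\in\mathbb R^n$, there are tensors $W_j$ such that, whenever $\|H\|<1$,*
$$v^\top\Delta(H)u=\sum_{j\ge1}\langle W_j,H^{\otimes j}\rangle,\qquad \sum_{j\ge1}(2L)^{-2j}\|W_j\|_F^2\le e^2 .$$

*Proof.* Let $\xi\sim N(0,I_D)$ be independent of $t$. For $c\in\mathbb R^n$ put $G_c(\omega)=\sum_jc_je^{\mathrm i\langle\omega,x_j\rangle}$. Then $\mathbb E|G_c(\sqrt t\xi)|^2\le c^\top\Sigma_Ic$. We claim that for all $F\ge0$,
$$\mathbb E\big[F(\xi)|G_c(\sqrt t\xi)|^2\big]\le e^L\,\|F\|_2\;c^\top\Sigma_Ic. \tag{7}$$
Under (N) this follows from $|G_c|^2\le n\|c\|^2\le(n/\sigma^2)\,c^\top\Sigma_Ic$. Under (M) it is Lemma 9.

Take $c=\Gamma^{-\top}u$ and $\tilde c=\Gamma^{-\top}v$, and define
$$U(\xi)=\operatorname{Re}\mathbb E_t\big[G_c(\sqrt t\xi)\overline{G_{\tilde c}(\sqrt t\xi)}\big].$$
Hölder's inequality and (7), applied to $|F|^L$, give $\mathbb E[|F||G_c|^2]\le e\|F\|_{2L}$. The same holds for $\tilde c$, so $|\mathbb E[FU]|\le e\|F\|_{2L}$ for every $F$.

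Gaussian hypercontractivity (O'Donnell, 2014, Ch. 11) says that multiplying the Hermite component of degree $k$ by $p^{-k/2}$, for all $k$, is a contraction from $L^2$ to $L^p$ when $p\ge2$. Take $p=2L$. By duality, the Hermite components $U_k$ of $U$ satisfy
$$\sum_k(2L)^{-k}\|U_k\|_2^2\le e^2 .$$

Let $\mathrm{He}_k(\xi)$ be the Hermite tensor of order $k$. Write $U_k=\langle A_k,\mathrm{He}_k\rangle$ with $A_k$ symmetric, so that $\|U_k\|_2^2=k!\|A_k\|_F^2$. Under $N(0,I+H)$, odd Hermite tensors have mean zero, and $\mathrm{He}_{2j}$ has mean $(2j-1)!!\operatorname{Sym}(H^{\otimes j})$. Now
$$v^\top\Delta(H)u=\mathbb E_{N(0,I+H)}U-\mathbb E_{N(0,I)}U.$$
We may integrate term by term, because the density ratio is square integrable for $\|H\|<1$. The lemma follows with $W_j=(2j-1)!!\,A_{2j}$, since $((2j-1)!!)^2\le(2j)!$. □

Let $(H_a)$ be any orthonormal basis of the symmetric $D\times D$ matrices. It has at most $n^2$ elements. Write $\partial_a$ for the derivative at $H=0$ in direction $H_a$, and put $T_a=\partial_a\Delta$ and $T_{aa}=\partial_a^2\Delta$. For unit $u,v$ and $\lambda_a\in[0,1]$, Lemma 6 gives
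$$\sum_a(v^\top T_au)^2\le CL^2,\qquad \sum_a\|T_au\|^2\le CnL^2,\qquad \Big\|\sum_a\lambda_aT_{aa}\Big\|\le CnL^2. \tag{8}$$
The first bound is the case $j=1$. The second sums the first over an orthonormal basis of vectors $v$. The third uses $j=2$ and Cauchy–Schwarz over $a$.

These matrices depend on $z$ through the design, so the usual Gaussian moment formulas do not apply. They do have one useful property. Call a random tensor $A$ *predictable* if each entry $A_{i_1\dots i_p}$ depends only on the $z_j$ with $j<\max_ki_k$. The $(i,j)$ entry of $\Delta(H)$ depends only on $x_1,\dots,x_{\max\{i,j\}}$. Hence $\Delta(H)$ and its derivatives are predictable.

For a tensor $A$ of order $p$, put $F_A(z)=\langle A,\mathrm{He}_p(z)\rangle$. The symbol $\nabla$ differentiates this polynomial with its coefficients $A$ held fixed.

**Lemma 7.** *If $A$ is bounded, predictable and of order $p\ge1$, then*
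$$\mathbb EF_A(z)^2\le\sum_{r\text{ odd}}\frac1{r!}\,\mathbb E\|\nabla^rF_A(z)\|_F^2 .$$

*Proof.* The tensor $A\otimes A$ is predictable. A summand of $F_{A\otimes A}(z)$ with largest index $j$ is a function of $z_1,\dots,z_{j-1}$ times a nonconstant Hermite polynomial of $z_j$. Thus $\mathbb EF_{A\otimes A}(z)=0$.

The Wick product formula (Hu & Yan, 2009) is the polynomial identity
$$F_{A\otimes A}=\sum_{r=0}^p\frac{(-1)^r}{r!}\|\nabla^rF_A\|_F^2. \tag{9}$$
Its bilinear form can be checked on the generating functions $e^{\langle a,z\rangle-\|a\|^2/2}$. It holds pointwise, so it also holds for random $A$. Take expectations, solve for the term $r=0$, and drop the negative terms. □

**Lemma 8.** *Assume (N) or (M), and let $D\le n$. For every algorithm, every orthonormal basis $(H_a)$ and all constants $\lambda_a\in[0,1]$,*
$$\int\Big|\sum_a\lambda_a\,\partial_a^2p_{I+H}(y)\Big|\,dy\le Cn^{3/2}L^2 .$$

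*Proof.* Put $\ell_a=z^\top T_az-\operatorname{tr}T_a$. Differentiating (6) gives
$$\frac{\partial_a^2p_{I+H}}{p_I}=\tfrac12\big(z^\top T_{aa}z-\operatorname{tr}T_{aa}\big)+\tfrac14\big(\ell_a^2-4\|T_az\|^2+2\operatorname{tr}T_a^2\big).$$
By (9), the last bracket is $F_{T_a\otimes T_a}(z)$. The integral in the lemma therefore equals
$$\mathbb E\big|\tfrac12F_B+\tfrac14F_A\big|,\qquad B=\sum_a\lambda_aT_{aa},\quad A=\sum_a\lambda_aT_a\otimes T_a. \tag{10}$$
Both tensors are bounded and predictable. Lemma 7 and (8) give $\mathbb EF_B^2\le4\mathbb E\|Bz\|^2\le Cn^3L^4$.

For $F_A$ we need the first and third derivatives. The first bound in (8) implies
$$\Big\|\sum_a\theta_aT_a\Big\|\le CL\|\theta\|\ \text{ for all }\theta,\qquad \Big(\sum_a\ell_a^2\Big)^{1/2}\le CL(\|z\|^2+n).$$
The second bound implies $\|\sum_a\lambda_aT_a^2\|\le CnL^2$. Hence
$$\|\nabla F_A\|=\Big\|4\sum_a\lambda_a\ell_aT_az-8\sum_a\lambda_aT_a^2z\Big\|\le CL^2(\|z\|^2+n)\|z\| .$$

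The tensor $\nabla^3F_A$ is a sum of three index permutations of $8\sum_a\lambda_aT_a\otimes(T_az)$. Bounding each matrix slice through its spectral norm gives
$$\sum_k\Big\|\sum_a\lambda_a(T_az)_kT_a\Big\|_F^2\le CnL^2\sum_a\|T_az\|^2\le Cn^2L^4\|z\|^2 .$$
Lemma 7 now yields $\mathbb EF_A^2\le Cn^3L^4$. Apply Cauchy–Schwarz to (10). □

*Proof of Theorem 3.* We may assume $d\ge n$, since the bound is trivial otherwise.

We first reduce to $D\le n$. If $D>n$, apply Gram–Schmidt to the queries as they arrive, and replace each query by its coordinate vector in $\mathbb R^n$. This defines an algorithm whose designs have the same Gram matrices. Under both $P$ and $Q$, the density for a fixed design depends only on its Gram matrix. So both laws of $y$ are unchanged.

Let $Y_s$, $0\le s\le1$, be a $d\times D$ matrix of independent Brownian motions with variance $s/d$. Put
$$M_s=Y_s^\top Y_s+(1-s)I .$$
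Then $M_0=I$, and $M_1$ has the law of $S^\top S$. The process is a martingale with $dM=dY^\top Y+Y^\top dY$.

Let $\tau$ be the first time that $\|M_s-I\|=1/2$. With probability at least $1-2e^{-u^2/2}$, all singular values of $S$ lie within $(\sqrt D+u)/\sqrt d$ of one (Davidson & Szarek, 2001). Hence $\mathbb E\|M_1-I\|^2\le Cn/d$. Doob's inequality gives $\Pr(\tau\le1)\le Cn/d$.

Fix an event, and let $\varphi(M)$ be its probability under $P_M$. For $M\succ0$, the family $H\mapsto P_{M^{1/2}(I+H)M^{1/2}}$ gives the same laws of $y$ as the family $P_{I+H}$ of the algorithm that queries $M^{1/2}x_j$. So Lemmas 6 and 8 apply at every such $M$.

Lemma 6 bounds $\Delta$ and its derivatives near $H=0$, uniformly over designs. The density ratio and its derivatives are thus locally bounded by multiples of $e^{\|z\|^2/4}$. It follows that $\varphi$ is smooth and may be differentiated under the integral.

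Write $dH=M^{-1/2}\,dM\,M^{-1/2}$. Before time $\tau$ we have $\|YM^{-1/2}\|\le1$ and $\|M^{-1}\|\le2$. For symmetric $G$, the quadratic variation of $\langle G,dH\rangle$ is therefore
$$\frac4d\,\|YM^{-1/2}GM^{-1/2}\|_F^2\,ds\le\frac8d\,\|G\|_F^2\,ds .$$
Choose the basis $(H_a)$ to diagonalize this quadratic form. Its eigenvalues are $8\lambda_a/d$ with $\lambda_a\in[0,1]$. By Lemma 8, the Itô drift of $\varphi(M_s)$ is at most $Cn^{3/2}L^2/d$ in absolute value. Thus
$$|\mathbb E\varphi(M_1)-\varphi(I)|\le Cn^{3/2}L^2/d+\Pr(\tau\le1).$$
Taking the supremum over events proves the theorem. □

### 2.5. Generalization to Noise-Free Matérn Kernels

The estimates of Sect. 2.4 used noise only to obtain (7). For Matérn kernels, the heavy tail of $t$ serves the same purpose.

**Lemma 9.** *Inequality (7) holds under (M) when $D\le n$.*

*Proof.* Vybíral (2020, Cor. 2) proves that the entrywise square of any real $n\times n$ correlation matrix dominates $\mathbf 1\mathbf 1^\top/n$. Every squared exponential kernel matrix is such a square. Apply this to the coefficients $c_je^{\mathrm i\langle\omega,x_j\rangle}$. For a standard Gaussian vector $\eta$ and any $s\ge0$, we get
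$$|G_c(\omega)|^2\le n\,\mathbb E_\eta|G_c(\omega+s\eta)|^2 .$$

Take $\alpha=2n$, $\omega=\sqrt t\xi$ and $s=\sqrt{(\alpha-1)t}$. Then $\omega+s\eta=\sqrt{\alpha t}\,\tilde\xi$, where $\tilde\xi=(\xi+\sqrt{\alpha-1}\,\eta)/\sqrt\alpha$ is standard Gaussian. Put $\tilde F(\tilde\xi)=\mathbb E[F(\xi)\mid\tilde\xi]$. The density of $\alpha t$ is at most $\alpha^\nu$ times the density of $t$, so
$$\mathbb E\big[F(\xi)|G_c(\sqrt t\xi)|^2\big]\le n\alpha^\nu\,\mathbb E\big[\tilde F(\xi)|G_c(\sqrt t\xi)|^2\big].$$

Given $\tilde\xi=x$, the law of $\xi$ is $N(x/\sqrt\alpha,(1-1/\alpha)I)$. Its density with respect to $N(0,I)$ has squared $L^2$ norm $(1-\alpha^{-2})^{-D/2}e^{\|x\|^2/(\alpha+1)}$. By Cauchy–Schwarz,
$$\tilde F(x)\le\|F\|_2\,(1-\alpha^{-2})^{-D/4}\,e^{\|x\|^2/(2\alpha)} .$$

Given $\omega=\sqrt t\xi$, the variable $(2b+\|\omega\|^2)/t$ has a $\chi^2$ law with $D+2\nu$ degrees of freedom, and it exceeds $\|\xi\|^2$. Therefore
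$$\mathbb E[\tilde F(\xi)\mid\omega]\le\|F\|_2\,(1-\alpha^{-2})^{-D/4}(1-\alpha^{-1})^{-D/2-\nu}\le2^{1+\nu}\|F\|_2 .$$
This proves (7), since $n\alpha^\nu2^{1+\nu}\le(4n)^{1+\nu}=e^L$. □

## 3. Comparison with Hashing and with Fixed Designs

**The Hashing Embedding.** The HeSBO matrix has one entry $\pm1$ in each column. The rows of these entries are uniform and pairwise independent. Their signs are uniform, 4-wise independent and independent of the rows. So $S^\top S-I$ has zero diagonal, and its entries above the diagonal are centered and uncorrelated with variance $1/d$. Hence
$$\mathbb E\langle S^\top S-I,G\rangle^2\le2\|G\|_F^2/d\quad\text{for all symmetric }G. \tag{11}$$

**Theorem 10.**

1. *Assume (N) or (M), and let $S$ satisfy (11). For every algorithm whose queries lie in a fixed subspace of dimension $d_e\le D$,*
$$\mathrm{TV}(P,Q)\le CL\min\{n,\ d_e\sqrt n\}/\sqrt d .$$
2. *Fix $\kappa$ and $\sigma\ge0$. Let $n\to\infty$ with $D\ge n^3$ and $d=o(n^2/\log^2n)$. There is a non-adaptive algorithm in $[-1,1]^D$ with $\mathrm{TV}(P,Q)\to1$ for every random $S$ whose columns each have exactly one nonzero entry, equal to $\pm1$.*

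*Proof.* For part 1, convexity gives
$$\mathrm{TV}(P,Q)\le\mathbb E_P\mathbb E_S(1-p_{S^\top S}/p_I)_+,$$
where $p_{S^\top S}$ is the density of the absolutely continuous part. In this expectation the design is independent of $S$.

Fix $y$, and let $H$ be the compression of $S^\top S-I$ to the span of the design. Lemma 6 applies in that span. Call $S$ *good* if $\|H\|_F\le1/(20L)$. By (11) and Markov's inequality, this fails with probability at most $Cn^2L^2/d$.

Let $W_j(H,\cdot)$ denote $W_j$ contracted with one copy of $H$. For good $S$ and unit $u,v$, Lemma 6 and Cauchy–Schwarz give
$$(v^\top\Delta u)^2\le2\sum_{j\ge1}(2L)^{2-2j}\|W_j(H,\cdot)\|_F^2 .$$
This has two consequences:

- $\|\Delta\|\le\sqrt8\,eL\|H\|_F\le1/2$ for good $S$.
- $\mathbb E_S[\mathbf 1_{\rm good}(v^\top\Delta u)^2]\le CL^2/d$, by (11).

For good $S$, formula (6) yields
$$(1-p_{S^\top S}/p_I)_+\le\tfrac12|z^\top\Delta z-\operatorname{tr}\Delta|+\|\Delta z\|^2+\|\Delta\|_F^2. \tag{12}$$
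Average first over $S$ and then over $z$. The result is $\mathrm{TV}(P,Q)\le CnL/\sqrt d+Cn^2L^2/d$. This proves the first bound, because $\mathrm{TV}\le1$.

For the second bound we may assume $d_e\le\sqrt n$. Compress to the fixed subspace instead, so that $H$ does not depend on $y$. Given a good $S$, the matrix $\Delta$ is predictable. By Lemma 7, the mean of (12) under $P$ is at most $C\sqrt nL\|H\|_F+CnL^2\|H\|_F^2$. Finally, $\mathbb E\|H\|_F^2\le2d_e^2/d$. This controls both that expression and the probability that $S$ is not good.

For part 2, put $r=\lceil C_0\log n\rceil$ and $k=\lfloor n/(2r)\rfloor$. Draw coordinate vectors $e_1,\dots,e_k,b_1,\dots,b_r$ uniformly and independently. They are distinct with probability $1-o(1)$, and otherwise the algorithm stops. Observe the vectors
$$Y_i=\big(\hat f(b_l+e_i)-\hat f(b_l-e_i)\big)_{l\le r},\qquad i\le k.$$
Let
$$a=2\big(1-\kappa(2)-\kappa(4)+\kappa(6)\big)=2\,\mathbb E(1-e^{-t})(1-e^{-2t})>0.$$
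Reject if $\|Y_i\pm Y_j\|^2\le(a+4\sigma^2)r$ for some $i\ne j$ and some sign.

Under $P$, the $Y_i$ are independent, with covariance $(a+2\sigma^2)I+2(\kappa(2)-\kappa(6))\mathbf 1\mathbf 1^\top$. For large $C_0$, a $\chi^2$ tail bound and a union bound show that rejection has probability $o(1)$.

For any fixed $S$ of the stated form, the birthday bound gives a pair with $Se_i=\pm Se_j$, except with probability $e^{-k(k-1)/(2d)}=o(1)$. For that pair, $Y_i\mp Y_j$ is pure noise with covariance $4\sigma^2I$. The test then rejects with probability $1-o(1)$. □

**Designs Fixed in Advance.** The next result shows that the adaptive step in Algorithm 1 is necessary.

**Proposition 11.**

1. *Assume (N), and let $S$ be as in Theorem 3. Every non-adaptive algorithm satisfies $\mathrm{TV}(P,Q)\le Cn(L^2+\sigma^{-2})/d$.*
2. *Fix $\kappa$ and $\sigma\ge0$. If $D\ge n^3$ and $d=o(n)$, a non-adaptive algorithm on one random line achieves $\mathrm{TV}(P,Q)\to1$ for every law of $S$.*

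*Proof.* For part 1, the reductions in the proof of Theorem 3 preserve non-adaptivity. So it suffices to improve the bound on (10). The tensors $A$ and $B$ are now deterministic, and (10) is at most $C(\|A\|_F+\|B\|_F)$.

Each entry of $\sum_a\lambda_a\partial_a^2\Sigma_{I+H}$ lies between $0$ and $\sup_{r>0}r^2\kappa''(r)\le1$. Hence $\|B\|_F\le n/\sigma^2$.

Next, $\|A\|_F^2\le\sum_{a,b}(\operatorname{tr}T_aT_b)^2$. Put
$$\chi=\Gamma^{-1}\big(e^{\mathrm i\sqrt t\langle\xi,x_j\rangle}\big)_{j\le n},\qquad q_a=(\xi^\top H_a\xi-\operatorname{tr}H_a)/2,$$
so that $T_a=\mathbb E[q_a\chi\chi^*]$. Mark an independent copy by a tilde, and let $W=|\chi^*\tilde\chi|^2/n$. Then $\operatorname{tr}T_aT_b=n\,\mathbb E[q_a\tilde q_bW]$. We have $\mathbb EW\le1$ because $\mathbb E\chi\chi^*\preceq I$, and $W\le e^{2L}$ because $\|\chi\|^2\le n/\sigma^2$.

If $\sum\theta_{ab}^2=1$, the polynomial $q=\sum\theta_{ab}q_a\tilde q_b$ has degree four and $\|q\|_2\le1$. Hölder's inequality and hypercontractivity give
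$$\mathbb E[|q|W]\le e\|q\|_{2L}\le4eL^2.$$
By duality $\|A\|_F\le4enL^2$, which proves part 1.

For part 2, run the line test alone with $m=5d$. Either $\operatorname{tr}\Lambda\le1/2$, or $\|\Lambda\|_F\ge\operatorname{tr}\Lambda/\sqrt d\ge1/(2\sqrt d)$. In both cases $\Lambda$ is not regular, and Lemma 4 applies. □

By averaging, the line in part 2 can be fixed once the law of $S$ is given. Together with Theorem 10, this shows that under (N) with fixed $\sigma$, or under (M), the threshold for constant $d_e$ lies between $n$ and $n\log^2n$, even for adaptive algorithms.

## 4. Conclusion

For noisy scale-mixture kernels and noise-free Matérn kernels, the guarantee behind embedded BO extends from single posteriors to entire runs, with no assumption on the effective dimension. The price is a target dimension that grows with the budget. For fixed positive noise and $D\ge n^3$, the results are as follows.

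| Algorithms | Embedding | Fails if $d$ is | Succeeds if $d$ is |
|---|---|---|---|
| non-adaptive | best linear | $o(n)$ | $\omega(n\log^2n)$ |
| adaptive | best linear | $o(n^{3/2})$ | $\omega(n^{3/2}\log^2n)$ |
| either | hashing | $o(n^2/\log^2n)$ | $\omega(n^2\log^2n)$ |

The lower bounds limit guarantees that are agnostic to the acquisition rule. They do not show that a particular rule, such as expected improvement, is sensitive to the embedding. Our results also do not address whether the embedded domain contains a global optimizer. The logarithmic gaps and the exact threshold for intermediate $d_e$ remain open, and our upper bounds do not cover the noise-free squared exponential kernel.
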